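# Learning from Anonymous Egoistic Users at the Optimal Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** An information system that learns from clicks must serve user types of very different sizes without being told which type produced a click. Raman and Joachims bounded the social regret in this setting. Their bound scales with the inverse probability of the rarest type, requires rare users to give unusually strong feedback, and contains an approximation term that does not decay. We give an algorithm that improves on all three points. For a type of probability $p$, its estimation error after $T$ rounds is $O(\sqrt{\log(e/p)/(pT)})$, independently of the number of features and of the other types. We prove that this rate is optimal, including the logarithm. In the social regret, the factor $1/\min_i p_i$ is replaced by at most $\sum_i\sqrt{p_i\log(e/p_i)}$, and we show that $\sum_i\sqrt{p_i}$ is necessary. The guarantees hold for feedback of any strength. With a bounded number of clicks per round, the approximation term disappears and the running time remains polynomial.

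**Keywords:** Coactive Learning, Heterogeneous Users, Social Regret, Lower Bounds.

## 1 Introduction

The audience of a search engine or an online store usually consists of a few large groups and many small ones. Clicks reveal what these groups want. However, each click reflects the interest of one user, and it does not name the user's group. The evidence about a small group is therefore mixed with a much larger amount of conflicting evidence.

Raman and Joachims [1] formalized this problem in the coactive learning model. Users of type $i$ arrive with probability $p_i$ and improve the presented ranking for themselves, with a quality described by parameters $\alpha_i$ and $\delta_i$. An improvement costs other users at most a fraction $\Gamma$ of their utility. The main theorem of [1] assumes $\delta_i\ge\Gamma(1-p_i)/p_i$ and bounds the average social regret of a perceptron by

$$\frac{\text{slack}}{\eta}+\frac{\beta R\|\mathbf w_*\|}{\eta}+\frac{\sqrt2\sqrt{4-\beta^2}\,R\|\mathbf w_*\|}{\eta\sqrt T},\qquad \eta=\min_i p_i\alpha_i. \tag{1}$$

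Here $\mathbf w_*$ is the social utility vector, $R$ bounds the feature norms, and $1-\beta$ is the approximation ratio of greedy ranking. A single rare type inflates every term of (1). The second term persists as $T$ grows. The assumption on $\delta_i$ also asks most of the users who appear least.

In this paper we give an algorithm whose error for type $i$ is governed by the expected number $p_iT$ of that type's visits. It is given neither the types nor their probabilities. The resulting social regret bound implies (1) up to the numerical constant in the last term, needs no lower bound on $\delta_i$, and has no approximation term when the possible feedback rankings can be enumerated. Table 1 shows the change in the dependence on the population.

**Table 1.** Order of the coefficient of $1/(\alpha\sqrt T)$ in the social regret for $N$ types, in the worst case over utility vectors and features of norm at most one.

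| Type probabilities | Bound (1) | Theorem 1 | Lower bound (Theorem 2) |
|---|---|---|---|
| $p_i=1/N$ | $N$ | $\sqrt N$ | $\sqrt N$ |
| $p_i\propto i^{-2}$ | $N^2$ | $\log^{3/2}N$ | $\log N$ |
| $p_i\propto i^{-3}$ | $N^3$ | $1$ | $1$ |
| $p_i\propto 2^{-i}$ | $2^N$ | $1$ | $1$ |

We also prove that the guarantee for individual types is optimal up to a constant, and that the perceptron of [1] does not satisfy it.

## 2 Related Work

Coactive learning was introduced by Shivaswamy and Joachims [2] and applied to submodular utilities in [3]. Both treat a single utility function. The closest work to ours is [1], whose model we adopt. Goetschalckx et al. combine coactive learning with locally optimal solvers in order to bound the expert's effort [4]. We borrow the use of local optimality from them. Their multitask model [5] has several users, but the learner knows which one is present.

Much recent progress concerns the related problem of online inverse linear optimization. For one user who reports optimal actions in dimension $m$, the cumulative regret has been reduced from $O(m\log T)$ [6] to the optimal $O(\sqrt m)$ [7, 8]. Sakaue [9] obtains $O(\sqrt m+m^{1/4}\sqrt D)$ relative to feedback of total suboptimality $D$. These results are stronger than ours for a single consistent user in low dimension. One can apply them to a population by regarding the other users' feedback as suboptimal, but the polynomial dependence on $m$ remains. Our bounds, like (1), do not depend on $m$.

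Proportional guarantees for groups are studied in public decision making and perpetual voting [10–12]. There the rule receives preferences from identified participants, while our learner sees one anonymous improvement per round.

Our algorithm uses several known ideas. Its choice of rankings rests on the first-order condition for log-optimal portfolios [13], which also underlies proportional fairness [14]. We use product updates [15], a mixture of learning rates [16], per-coordinate scales [17], and experts that are active only in some rounds [18]. The new ingredient is a way of funding these experts that yields a dimension-free inequality for every subset of the rounds (Lemma 3).

## 3 Learning Problem and Model

Consider a store that displays one product, and a group of customers who make up a fraction $p$ of its traffic. A store that knew all tastes could display this group's favorite a fraction $p$ of the time. How long does it take to learn to do as well? The group appears once in $1/p$ rounds, so this much time is needed. An error of order $1/\sqrt T$, as in a perceptron bound, falls below the group's share only after $1/p^2$ rounds. We will see that order $\log(1/p)/p$ rounds suffice.

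### 3.1 Learning Problem

There are $N$ types with probabilities $p_i>0$ and personal utilities $U_i$. The social utility is $U=\sum_ip_iU_i$. In round $t=1,\dots,T$ the system receives a context $\mathbf x_t$, which may depend on the past, and presents a ranking $\mathbf y_t$. The user's type $i_t$ is drawn independently of the past, of $\mathbf x_t$ and of $\mathbf y_t$. The system observes the clicks and turns them into a feedback ranking $\bar{\mathbf y}_t$. We omit the context from the notation when it is clear.

Let $U^*_{t,i}=\max_{\mathbf y}U_i(\mathbf x_t,\mathbf y)$. We use the feedback condition of [1], except that we also permit $\delta_i=0$.

**Definition 1.** *Let $\alpha_i\in(0,1]$ and $\delta_i\ge0$. The feedback of type $i$ in round $t$ is $\alpha_i,\delta_i$-informative with slack $\xi_{t,i}$ if, given the past, $\mathbf x_t$, $\mathbf y_t$ and $i_t=i$,*

$$\mathbf E[U_i(\bar{\mathbf y}_t)]\ge(1+\delta_i)U_i(\mathbf y_t)+\alpha_i\big(U^*_{t,i}-U_i(\mathbf y_t)\big)-\xi_{t,i}. \tag{2}$$

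The case $\delta_i=0$ matters, because with $\delta_i>0$ a user who is shown an optimal ranking of positive utility must incur slack.

We write $\bar U_i$, $\bar U_i^*$, $\bar\xi_i$ and $\bar U^*$ for the expected averages over the $T$ rounds of $U_i(\mathbf y_t)$, $U^*_{t,i}$, $\xi_{t,i}$ and $\max_{\mathbf y}U(\mathbf x_t,\mathbf y)$. The expected average social regret satisfies

$$REG_T:=\bar U^*-\sum_ip_i\bar U_i\;\le\;\sum_ip_i(\bar U_i^*-\bar U_i). \tag{3}$$

### 3.2 Utility and Feedback Model

As in [1], $U_i(\mathbf x,\mathbf y)=\mathbf v_i^\top\phi(\mathbf x,\mathbf y)$, where $\mathbf v_i,\phi\in\mathbf R^m_{\ge0}$ and $\|\phi\|\le R$. Norms are Euclidean, and inequalities between vectors are coordinatewise. For $\mathbf y=(d_1,\dots,d_k)$, feature $j$ is

$$\phi^j(\mathbf y)=F\big(\gamma_1\phi^j(d_1),\dots,\gamma_k\phi^j(d_k)\big).$$

The discounts $\gamma_r\ge0$ are non-increasing, and $F$ is a non-negative, monotone, concave and symmetric submodular aggregator.

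Let $\mathcal N(\mathbf y)$ be the set of feedback rankings that can result from $\mathbf y$. The system may randomize when it constructs $\bar{\mathbf y}_t$ from the clicks. Let $\psi_t$ be the mean of $\phi(\bar{\mathbf y}_t)$ over this randomization.

**Definition 2.** *A feedback rule has harm at most $\Gamma\in(0,1]$ if it always holds that*

$$\mathbf z_t:=\psi_t-(1-\Gamma)\phi(\mathbf y_t)\ge0. \tag{4}$$

Let $G\in(0,R]$ be a known bound on $\|\mathbf z_t\|$. Since $\mathbf z_t\le\psi_t$, one may always take $G=R$. Bounded harm is the property of the feedback rules on which the proofs in [1] rest, and it holds in the following cases.

- **Lists.** Suppose that $\bar{\mathbf y}_t$ reorders $\mathbf y_t$ and no document falls more than one position. This covers the pair swaps of [1], and also moving one clicked document to the top. Put $\theta=\min_{r:\gamma_r>0}\gamma_{r+1}/\gamma_r$. If $F(\theta\mathbf s)\ge\tau F(\mathbf s)$ for all $\mathbf s\ge0$, then symmetry and monotonicity give (4) with $\Gamma=1-\tau$. Concavity always permits $\tau=\theta$. For the maximum, the sum and the square root of the sum, the best $\tau$ gives the constant $\Gamma_F$ of [1].
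- **Sets.** Suppose that $\gamma_r=1$ for $r\le M$ and $\gamma_r=0$ otherwise, and that up to $C\le M$ clicked documents replace uniformly chosen members of the top $M$. A random $r$-subset of an $M$-set keeps in expectation at least $r/M$ of the value of a non-negative submodular function [1, Lemma 3]. Hence $\Gamma=C/M$. If up to $C'\le M-C$ clicked members are exempt from replacement, the same argument gives $C/(M-C')$. For users who click at most once, both versions have $\Gamma=1/M$.

Finally, we specify the optimization that the system has to perform.

**Definition 3.** *For $\kappa\ge0$, a $\kappa$-oracle takes $\mathbf w\ge0$ and a ranking $\mathbf y$. It returns a ranking $\mathbf y'$ with $(1+\kappa)\mathbf w^\top\phi(\mathbf y')\ge\mathbf w^\top\phi(\bar{\mathbf y})$ for all $\bar{\mathbf y}\in\mathcal N(\mathbf y)$.*

Any $(1-\beta)$-approximate maximizer, such as the greedy algorithm used in [1], is an oracle with $\kappa=\beta/(1-\beta)$. Enumerating $\mathcal N(\mathbf y)$ gives $\kappa=0$. With at most $C$ clicks, this set has $O(k^C)$ members for pair swaps, $k$ for move-to-top, and $O((nM)^C)$ for sets over $n$ documents. For fixed $C$, both a $0$-oracle and $\psi_t$ can thus be computed in polynomial time.

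## 4 Social Learning Algorithm

We first present one algorithm for all the feedback rules above and bound its regret. We then specialize the bound to the setting of [1].

### 4.1 Social Portfolio (SoPort)

Put $\sigma=\Gamma+\kappa$. We regard $\mathbf z_t$ as the demand for features in round $t$, and the mean $\mathbf a_t$ of $\sigma\phi(\mathbf y_t)$ as the supply. The aim is for the total supply to cover the demand of each type, although the rounds belonging to that type are unknown.

The algorithm keeps *accounts*, whose balances grow when demand exceeds supply. Define scales $b_\ell$, and the level of feature $j$ in round $t$, by

$$b_\ell=\frac{2^\ell G}{12\sqrt m}\quad(\ell=0,1,\dots),\qquad \ell_t^j=\min\Big\{\ell:\ b_\ell^2\ge\sum_{s<t}(z_s^j)^2\Big\}.$$

Each pair $(j,\ell)$ has a *short* and a *long* account. Both are opened with a deposit of $b_\ell^2$ at the start of the first round with $\ell_t^j\ge\ell$. The short account is active while $\ell_t^j=\ell$. The long account is active whenever $\ell_t^j\ge\ell$. We write $W_c$ for the balance of account $c$ and $b_c$ for its scale.

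**Algorithm 1.** Social Portfolio (SoPort). In round $t$:

1. Observe $\mathbf x_t$ and open the accounts that are due. Let $W_t^-$ be the total balance. Set $\varepsilon=1/(20(1+\kappa)t^2)$ and $K=\lceil2\sigma R^2/(\varepsilon b_0^2)\rceil$. Start from arbitrary rankings $\mathbf y^1,\dots,\mathbf y^K$.
2. Compute
$$\mathbf a=\frac\sigma K\sum_{r=1}^K\phi(\mathbf y^r),\qquad w^j=\sum_{\text{active accounts }c\text{ of feature }j}\frac{W_c}{b_c+a^j}.$$
3. If for some $r$ the oracle's answer $\mathbf y'$ to $(\mathbf w,\mathbf y^r)$ satisfies $\mathbf w^\top(\phi(\mathbf y')-\phi(\mathbf y^r))>\varepsilon W_t^-$, replace $\mathbf y^r$ by $\mathbf y'$ and return to Step 2.
4. Set $\mathbf a_t=\mathbf a$. Present a ranking $\mathbf y_t$ drawn uniformly from $\mathbf y^1,\dots,\mathbf y^K$.
5. Observe the clicks and form $\mathbf z_t$. Multiply the balance of each active account $c$ of each feature $j$ by $(b_c+z_t^j)/(b_c+a_t^j)$.

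The algorithm does not use $T$, $N$, $p_i$, $\alpha_i$ or $\delta_i$. It is invariant under a common rescaling of $\phi$, $R$ and $G$, so we take $G=1$ in the proofs.

**Lemma 1.** *Round $t$ makes at most $2KR/(\varepsilon b_0)$ replacements. Its number of oracle calls and arithmetic operations is polynomial in $m$, $t$, $R/G$ and $1+\kappa$.*

*Proof.* Let $H(\mathbf a)=\sum_cW_c\ln(1+a^{j(c)}/b_c)$, where the sum is over the active accounts and $j(c)$ is the feature of $c$. Then $0\le H\le W_t^-\sigma R/b_0$ and $\nabla H=\mathbf w$. A replacement changes each $a^j$ by at most $\sigma R/K\le b_0/2$. Since $\ln(1+s)\ge s-s^2$ for $|s|\le1/2$, it raises $H$ by at least

$$\frac{\sigma\varepsilon W_t^-}{K}-\frac{W_t^-\sigma^2R^2}{K^2b_0^2}\ge\frac{\sigma\varepsilon W_t^-}{2K}.$$

This bounds the number of replacements. There are $O(m\log(2mt))$ accounts, and each pass through Step 3 makes at most $K$ oracle calls. ∎

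Let $W_T$ be the total balance after round $T$. The next lemma shows that it is small in expectation.

**Lemma 2.** *For $G=1$, $\mathbf E[W_T]\le12T$.*

*Proof.* Let $\mathbf w$ be the final weight vector of round $t$. Step 5 changes the total balance by exactly $\mathbf w^\top(\mathbf z_t-\mathbf a_t)$. The vector $\psi_t$ is an average of feature vectors from $\mathcal N(\mathbf y_t)$, so Definition 3 and the stopping rule give

$$\mathbf w^\top\psi_t\le(1+\kappa)\mathbf w^\top\phi(\mathbf y_t)+\frac{W_t^-}{20t^2}.$$

Thus $\mathbf w^\top\mathbf z_t\le\sigma\mathbf w^\top\phi(\mathbf y_t)+W_t^-/(20t^2)$. Over the draw in Step 4, the mean of $\sigma\phi(\mathbf y_t)$ is $\mathbf a_t$. Hence $\mathbf E[W_t]\le(1+\frac1{20t^2})\mathbf E[W_t^-]$.

By the definition of the levels, the deposits made in $T$ rounds total at most

$$2\cdot\frac43\sum_jb_{\ell_T^j}^2\le\frac83\sum_j\Big(b_0^2+4\sum_{t<T}(z_t^j)^2\Big)\le\frac83\Big(\frac1{144}+4(T-1)\Big)\le\frac{32}3T.$$

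Therefore $\mathbf E[W_T]\le e^{\pi^2/120}\cdot\frac{32}3T\le12T$. ∎

Conversely, unmet demand on any set of rounds forces the balance to be large.

**Lemma 3.** *Let $G=1$. On every run, for every $S\subseteq\{1,\dots,T\}$, every unit vector $\mathbf u\ge0$ and every $\lambda\ge1/6$,*

$$\mathbf u^\top\Big(\sum_{t\in S}\mathbf z_t-\sum_{t=1}^T\mathbf a_t\Big)\le2\sqrt{|S|}+\frac{|S|}{2\lambda}+5\lambda\ln\Big(4+\frac{4W_T}{5\lambda^2}\Big). \tag{5}$$

*Proof.* Fix a feature $j$. Let $W^j$ be the final balance of all its accounts, and put

$$V_j=\sum_{t\in S}(z_t^j)^2,\qquad s_j=\sqrt{\lambda^2(u^j)^2+b_0^2}.$$

Let $\ell_*$ be the least index with $b_{\ell_*}\ge s_j$. Then $b:=b_{\ell_*}$ lies in $[s_j,2s_j]$. Set $h_t=b_{\min(\ell_*,\ell_t^j)}$, and write $z_t,a_t$ for $z_t^j,a_t^j$.

For $\ell<\ell_*$, the rounds with $h_t=b_\ell$ are exactly the active rounds of the short account $(j,\ell)$. The rounds with $h_t=b$ are exactly the active rounds of the long account $(j,\ell_*)$. Each of these accounts starts at the square of its scale and ends at no more than $W^j$. Hence, for all $\ell\le\ell_*$,

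$$\sum_{t:h_t=b_\ell}\Big[\ln\Big(1+\frac{z_t}{b_\ell}\Big)-\ln\Big(1+\frac{a_t}{b_\ell}\Big)\Big]\le\ln\Big(1+\frac{W^j}{b_\ell^2}\Big).$$

This also holds if the account was never opened, since the sum is then empty. We multiply by $b_\ell$, add over $\ell$, and use $h\ln(1+a/h)\le a$:

$$\begin{aligned}\sum_{t=1}^Th_t\ln\Big(1+\frac{z_t}{h_t}\Big)-\sum_{t=1}^Ta_t&\le\sum_{r\ge0}2^{-r}b\Big[r\ln4+\ln\Big(1+\frac{W^j}{b^2}\Big)\Big]\\&=2b\ln\Big(4+\frac{4W^j}{b^2}\Big)\le4s_j\ln\Big(4+\frac{W^j}{s_j^2}\Big).\end{aligned} \tag{6}$$

The last step holds because $b\ln(4+4W^j/b^2)$ increases with $b$. Indeed, with $x=W^j/b^2$ its derivative is $\ln4+\ln(1+x)-2x/(1+x)>0$.

The terms of the first sum in (6) are non-negative, so we may discard those with $t\notin S$. For $t\in S$ with $z_t>0$, we bound the difference $z_t-h_t\ln(1+z_t/h_t)$ in two cases. If $h_t=b$, it is at most $z_t^2/(2s_j)$. Otherwise $h_t^2\ge\sum_{s<t}z_s^2$, and $\ln(1+x)\ge x/(1+x)$ bounds it by

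$$\frac{z_t^2}{h_t+z_t}\le\frac{z_t^2}{\sqrt{\sum_{s\in S,\,s\le t}z_s^2}}.$$

These last quantities add up to at most $2\sqrt{V_j}$. Together with (6), this gives

$$\sum_{t\in S}z_t^j-\sum_{t=1}^Ta_t^j\le2\sqrt{V_j}+\frac{V_j}{2s_j}+4s_j\ln\Big(4+\frac{W^j}{s_j^2}\Big).$$

Now multiply by $u^j$ and add over $j$. We have $\sum_jV_j\le|S|$ and $u^j\le s_j/\lambda$. The first term contributes at most $2\sqrt{|S|}$ by Cauchy–Schwarz, and the second at most $|S|/(2\lambda)$. For the third, let $A=\sum_js_j^2=\lambda^2+\frac1{144}\le\frac54\lambda^2$. Jensen's inequality gives

$$\frac4\lambda\sum_js_j^2\ln\Big(4+\frac{W^j}{s_j^2}\Big)\le\frac{4A}\lambda\ln\Big(4+\frac{W_T}A\Big).$$

The right side increases with $A$. Substituting $\frac54\lambda^2$ for $A$ yields (5). ∎

To state the main result, define

$$\Delta_i=\kappa+(1-p_i)\Gamma-p_i\delta_i .$$

For a group $B$ of types, let $p_B=\sum_{i\in B}p_i$, and let $\mathbf u_B$ be the coordinatewise maximum of the vectors $\mathbf v_i/\alpha_i$ with $i\in B$. Minimizing over all partitions $\mathcal P$ of the types, put

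$$\Lambda=\min_{\mathcal P}\sum_{B\in\mathcal P}\|\mathbf u_B\|\sqrt{p_B\ln\frac e{p_B}}\;\le\;\sum_i\frac{\|\mathbf v_i\|}{\alpha_i}\sqrt{p_i\ln\frac e{p_i}}. \tag{7}$$

**Theorem 1.** *Suppose that the feedback satisfies (2) and (4), and that SoPort uses a $\kappa$-oracle. For every $T$ and every type $i$,*

$$\bar U_i^*-\bar U_i\le\frac{\bar\xi_i}{\alpha_i}+\frac{\Delta_i}{p_i\alpha_i}\bar U_i+\frac{10G\|\mathbf v_i\|}{\alpha_i}\sqrt{\frac{\ln(e/p_i)}{p_iT}}. \tag{8}$$

*Moreover,*

$$REG_T\le\sum_i\frac{p_i\bar\xi_i}{\alpha_i}+\sum_i\frac{\Delta_i}{\alpha_i}\bar U_i+\frac{10G\Lambda}{\sqrt T}. \tag{9}$$

We comment on the three terms and then give the proof. The first charges the slack of each type at that type's own informativeness $\alpha_i$. No minimum over types occurs.

The second term measures how far the feedback falls short of overcoming the conflict between users. For $\kappa=0$, the inequality $\Delta_i\le0$ is exactly the assumption of [1], and under it this term can be dropped. Without that assumption, (8) still guarantees a share. With no slack and $\kappa=\delta_i=0$, type $i$ receives, up to a vanishing error, at least the fraction

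$$\rho_i=\frac{p_i\alpha_i}{p_i\alpha_i+(1-p_i)\Gamma} \tag{10}$$

of its personal optimum.

The third term is the estimation error. Apart from $\sqrt{\ln(e/p_i)}$, in (8) it has the order of the single-user perceptron bound [2] after $p_iT$ rounds. It has no factor depending on $m$ and no logarithm of $T$.

*Proof.* We first show that for every group $B$ and every fixed $\mathbf u\ge0$,

$$\mathbf E\Big[\mathbf u^\top\Big(\sum_{t:i_t\in B}\mathbf z_t-\sum_{t=1}^T\mathbf a_t\Big)\Big]\le10G\|\mathbf u\|\sqrt{p_BT\ln(e/p_B)}. \tag{11}$$

Take $G=\|\mathbf u\|=1$, and write $q=p_B$ and $L=\ln(e/q)\ge1$. The set $S=\{t:i_t\in B\}$ has expected size $qT$. If $qT<L$, the left side of (11) is at most $qT\le\sqrt{qTL}$.

Otherwise apply Lemma 3 with $\lambda=\frac16\sqrt{qT/L}\ge\frac16$. By Jensen's inequality and Lemma 2, the left side of (11) is at most

$$2\sqrt{qT}+3\sqrt{qTL}+\frac56\sqrt{\frac{qT}L}\,\ln\frac{350L}q.$$

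Since $\ln(350L/q)\le\ln350+2(L-1)\le6L$, this is at most $10\sqrt{qTL}$, which proves (11).

Next we use the feedback condition. Given the past, $\mathbf x_t$ and $\mathbf y_t$, the event $i_t=i$ has probability $p_i$. By (2) and the definition of $\mathbf z_t$, the conditional expectation of $\mathbf 1[i_t=i]\,\mathbf v_i^\top\mathbf z_t$ is at least

$$p_i\Big[(\Gamma+\delta_i)U_i(\mathbf y_t)+\alpha_i\big(U^*_{t,i}-U_i(\mathbf y_t)\big)-\xi_{t,i}\Big].$$

Define

$$\mathcal E_i=\frac1T\,\mathbf E\Big[\mathbf v_i^\top\Big(\sum_{t:i_t=i}\mathbf z_t-\sum_{t=1}^T\mathbf a_t\Big)\Big].$$

We have $\frac1T\mathbf E\sum_t\mathbf v_i^\top\mathbf a_t=\sigma\bar U_i$ and $\sigma-p_i(\Gamma+\delta_i)=\Delta_i$. Averaging over the rounds therefore gives

$$p_i\alpha_i(\bar U_i^*-\bar U_i)\le p_i\bar\xi_i+\Delta_i\bar U_i+\mathcal E_i. \tag{12}$$

Inequality (11) with $B=\{i\}$ and $\mathbf u=\mathbf v_i$ now yields (8).

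For (9), note that $\mathbf v_i/\alpha_i\le\mathbf u_B\le\sum_{i'\in B}\mathbf v_{i'}/\alpha_{i'}$ for all $i\in B$. As $\mathbf z_t$ and $\mathbf a_t$ are non-negative,

$$\sum_{i\in B}\frac{\mathcal E_i}{\alpha_i}\le\frac1T\,\mathbf E\Big[\mathbf u_B^\top\Big(\sum_{t:i_t\in B}\mathbf z_t-\sum_{t=1}^T\mathbf a_t\Big)\Big].$$

Divide (12) by $\alpha_i$, add over $i$, and apply (11) to each group of the best partition. With (3), this proves (9). ∎

### 4.2 Consequences for Rankings and Sets

The next statement covers the settings of both Theorem 1 (lists) and Theorem 2 (sets) of [1].

**Corollary 1.** *If $\delta_i\ge\Gamma(1-p_i)/p_i$ and $\bar\xi_i\ge0$ for all $i$, then*

$$REG_T\le\sum_i\frac{p_i\bar\xi_i}{\alpha_i}+\frac{\kappa\,\bar U^*}{\eta+\kappa}+\frac{10G\Lambda}{\sqrt T}. \tag{13}$$

*The first term is at most the slack term $\frac1\eta\sum_ip_i^2\bar\xi_i$ of [1], and $\Lambda\le\|\mathbf w_*\|/\eta$, where $\mathbf w_*=\sum_ip_i\mathbf v_i$. The second term is zero for the enumeration oracle and at most $\beta R\|\mathbf w_*\|/\eta$ for the greedy oracle.*

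*Proof.* We have $\Delta_i\le\kappa$ and $1/\alpha_i\le p_i/\eta$. So the second term of (9) is at most $\kappa(\bar U^*-REG_T)/\eta$, and rearranging gives (13). The inequality $1/\alpha_i\le p_i/\eta$ also bounds the slack term, and it shows that $\mathbf u_B\le\mathbf w_*/\eta$ for the group of all types. Finally, $\bar U^*\le R\|\mathbf w_*\|$, and $\kappa=\beta/(1-\beta)$ gives $\kappa/(\eta+\kappa)=\beta/(\beta+(1-\beta)\eta)\le\beta/\eta$. ∎

Removing the approximation term does not conflict with the hardness of submodular maximization. Condition (2) itself supplies a local improvement, up to slack, whenever a ranking is far from optimal.

For pair swaps with $\Gamma<1$ the bound sharpens further. These swaps are reversible, so $\phi(\mathbf y_t)\ge(1-\Gamma)\psi_t$, and hence $\mathbf z_t\le\frac{\Gamma(2-\Gamma)}{1-\Gamma}\phi(\mathbf y_t)$. It follows that $\mathcal E_i\le0$ whenever $p_i\le(1-\Gamma)/(2-\Gamma)$. Such types may be omitted from (7), which leaves fewer than $(2-\Gamma)/(1-\Gamma)$ types for any $N$. Our lower bounds therefore use rules under which a clicked document can rise far.

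## 5 Lower Bounds

We now ask whether (a) the dependence on the population, (b) the logarithm and (c) the shares can be improved, and (d) whether the perceptron has the same guarantee. The first two answers concern dimension-free bounds: the number of features grows with $T$, and contexts depend on earlier clicks. They apply to all algorithms, including randomized and inefficient ones.

Throughout, $F=\max$ and users click at most once. A *unit document* has a coordinate vector of its own as its feature vector. An *empty context* contains only documents with zero features.

### 5.1 Can the Dependence on the Population Be Improved?

We consider either sets with $\Gamma=1/M$, or move-to-top lists with $\gamma_r=(1-\Gamma)^{r-1}$. In both cases $\sum_r\gamma_r\le1/\Gamma$. For unit documents the coordinates of $\mathbf z_t\ge0$ add up to $\Gamma\sum_r\gamma_r\le1$, so we may take $G=1$.

**Theorem 2.** *Fix either feedback rule, probabilities $p_i$, and numbers $\alpha_i\in(0,\frac12]$, $\delta_i\ge0$, $r_i>0$ and $\epsilon>0$. Suppose that $p_iT\ge\max\{\alpha_i^{-2},3\ln(2N)\}$ for all $i$. For every algorithm there is an instance with $\|\mathbf v_i\|\le r_i$ and non-negative slack on which $\sum_i(\bar U_i+\bar\xi_i)\le\epsilon$ and*

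$$REG_T\ge\frac1{8\sqrt T}\sum_i\frac{r_i\sqrt{p_i}}{\alpha_i}-\epsilon.$$

The first two terms of (9) are arbitrarily small on these instances. The third is therefore optimal for every population, up to the factors $\sqrt{\ln(e/p_i)}$. For equal $p_i$, $\alpha_i=\alpha$ and $r_i=r$, the partition with one group gives $\Lambda\le r\sqrt N/\alpha$, and the bounds match up to a constant.

*Proof.* Put $D_i=\lceil2p_iT\rceil\le3p_iT$ and $c_i=r_i/(4\alpha_i\sqrt{p_iT})$. Create one common block of $n$ unit documents, and $D_i$ private blocks of $n$ unit documents for each type $i$. Mark one document in each block, uniformly and independently. The vector $\mathbf v_i$ has weight $c_i$ on the marked common document, weight $2\alpha_ic_i$ on each of its own marked private documents, and is zero elsewhere. Then

$$\|\mathbf v_i\|^2\le c_i^2(1+12\alpha_i^2p_iT)\le r_i^2.$$

The context consists of the common block and the first unused private block of every type. The arriving user clicks the marked document of their private block, and that block is then used up. Once some type has used all its blocks, all later contexts are empty.

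In a non-empty context, $U^*_{t,i}\le(1+2\alpha_i)c_i\le2c_i$. The feedback of type $i$ thus has utility at least $2\alpha_ic_i\ge\alpha_iU^*_{t,i}$. So (2) holds in every round with $\xi_{t,i}=(1+\delta_i)U_i(\mathbf y_t)$.

The marks in the current context are independent of everything the algorithm has seen. Hence $\mathbf E[U_i(\mathbf y_t)]\le2c_i/(\Gamma n)$. For large $n$, some fixed choice of marks therefore has $\sum_i(\bar U_i+\bar\xi_i)\le\epsilon$.

By the Chernoff bound, type $i$ makes $D_i$ or more visits with probability at most $e^{-p_iT/3}\le1/(2N)$. With probability at least $1/2$, no context is empty. Ranking the marked common document first then gives social utility at least $\sum_ip_ic_i$ in every round. Thus $\bar U^*\ge\frac12\sum_ip_ic_i$, and the claim follows. ∎

### 5.2 Is the Logarithm Necessary?

Let the system display one document, so that $M=\Gamma=1$. Suppose that every user's feedback is personally optimal, so that $\alpha_i=1$ and $\delta_i=\xi_{t,i}=0$. With $G=1$, $\kappa=0$ and $p_i=1/N$, inequality (8) becomes

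$$\frac{\bar U_i^*}N-\bar U_i\le10\|\mathbf v_i\|\sqrt{\frac{\ln(eN)}{NT}}.$$

Even in this noise-free case, only the constant can be improved.

**Theorem 3.** *Let $N\ge2$ and $T\ge N^4$. For every algorithm there is an instance of this form, and a type $i$ with $\mathbf v_i\ne0$, such that*

$$\frac{\bar U_i^*}N-\bar U_i\ge\frac{\|\mathbf v_i\|}{54}\sqrt{\frac{\ln(eN)}{NT}}.$$

In the construction, other users imitate type 1. Each document that type 1 values then stays hidden through a logarithmic number of phases.

*Proof.* Put $L=\lfloor\log_8(4N)\rfloor$, $D=\lceil4T/(NL)\rceil$ and $b=D^{-1/2}$. Then $\frac14\ln(eN)\le L\le N$ and $N^2\le D\le5T/(NL)$.

Create $D$ blocks of $8^L$ unit documents, and mark one document in each, uniformly and independently. Let $\mathbf v_1$ have weight $b$ on the marked documents. For $i\ge2$ let $\mathbf v_i=b\,\mathbf e_i$, where the $\mathbf e_i$ are further coordinate vectors. Then $\sum_i\|\mathbf v_i\|\le1+Nb\le2$.

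The blocks are processed in order, each in $L$ phases. Afterwards all contexts are empty. A phase starts with $4h$ *candidates*, one of which is marked. In the first phase of a block the candidates are the whole block, so $h=8^L/4\le N$. The *target* of type 1 is the marked document. Types $2,\dots,h$ receive distinct, uniformly random targets among the other candidates.

While $u$ targets have not been clicked in the current phase, the context contains:

- the $3h+u$ candidates not yet clicked in this phase;
- for each type $i>h$, one document with features $\omega\mathbf e_i$, where $\omega=\dfrac u{h(3h+u)}$.

A user of type $i\le h$ clicks their target if it is present, and otherwise does not click. A user of type $i>h$ clicks their own document. All this feedback is personally optimal, since every user either clicks a favorite or has utility zero for the whole context.

The phase ends when $u=h/2$. The targets then split into a clicked half and an unclicked half, and the half containing the mark becomes the next candidate set. Thus $h$ is divided by 8 from one phase to the next, and $h=2$ in the last phase of a block.

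Suppose that at the start of a phase the mark is uniform among the candidates, given the algorithm's observations. The $h$ targets then form a uniformly random tuple of distinct candidates. Types $1,\dots,h$ are equally likely and act alike, so the law of the clicks in the phase is unchanged when their targets are permuted. Given the observations, the mark is therefore uniform among the targets, and the unclicked targets form a uniform $u$-subset of the unclicked candidates. In particular, the mark is uniform in the next candidate set, so the supposition holds in every phase.

Each candidate in the context is consequently marked with probability $\omega$. Whichever document is displayed, the conditional expectation of $\sum_iU_i(\mathbf y_t)$ equals $b\omega$. The conditional expectation of $\sum_i\big(U^*_{t,i}/N-U_i(\mathbf y_t)\big)$ in a non-empty context is thus

$$\frac bN\Big(\frac uh+(N-h)\omega\Big)-b\omega=\frac bN\cdot\frac uh\cdot\frac{2h+u}{3h+u}\ge\frac b{3N}.$$

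It remains to see that the phases last long enough. Count each click on a target as progress $2/h$. A phase takes total progress 1, and the expected progress per round is at most $2/N$. By Markov's inequality, all $DL$ phases end within $T$ rounds with probability at most $2T/(NDL)\le1/2$. On average over the marks and targets, and hence for some fixed outcome of their random choices,

$$\sum_i\Big(\frac{\bar U_i^*}N-\bar U_i\Big)\ge\frac b{6N}\ge\frac16\sqrt{\frac L{5NT}}\ge\frac1{27}\sqrt{\frac{\ln(eN)}{NT}}.$$

Since $\sum_i\|\mathbf v_i\|\le2$, some type satisfies the claim. ∎

### 5.3 Can the Guaranteed Shares Be Raised?

In general they cannot. Take sets of size $M$ and a fixed context in which each type owns $2M$ unit documents, valued at 1 by that type alone. Each user clicks one of their own documents outside the top $M$. Then $U^*_{t,i}=M$, and the feedback of type $i$ has expected utility $(1-1/M)U_i(\mathbf y_t)+1$.

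So (2) holds with $\alpha_i=\Gamma=1/M$, $\delta_i=0$ and no slack, and (10) gives $\rho_i=p_i$. Every ranking has $\sum_iU_i=M$, so the shares achieved by any algorithm add up to $1=\sum_i\rho_i$. Raising one share above $\rho_i$ lowers another below its guarantee.

### 5.4 Does the Social Perceptron Have the Same Guarantee?

It does not. The perceptron of [1] starts from $\mathbf w=0$, adds $\phi(\bar{\mathbf y}_t)-\phi(\mathbf y_t)$ after each round, and clips negative weights to zero. Take $M=1$ and two types, with $p_1=p$, $\mathbf v_1=\mathbf e_0$ and $\mathbf v_2=0$. Let $n=1/(64p^2)$ be an integer, and let $T=2n$.

In each of the first $n$ rounds, the context has two new unit documents and the user clicks the one ranked second. Afterwards $\mathbf w$ is the indicator vector of $n$ coordinates. Put $\mathbf f=\mathbf w/\sqrt n$. In the last $n$ rounds, the context has two documents with features $\mathbf e_0$ and $\mathbf f$. Type 1 clicks $\mathbf e_0$, and type 2 does not click. All feedback is personally optimal.

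As long as $\mathbf f$ is displayed, the scores of $\mathbf e_0$ and $\mathbf f$ after $c$ visits of type 1 in this second half are $c$ and $\sqrt n-c$. So $\mathbf e_0$ is not displayed before $\sqrt n/2=4pn$ such visits. The Chernoff bound gives $\bar U_1\le e^{-pn}=e^{-1/(64p)}$. Since $\bar U_1^*=1/2$, inequality (8) guarantees $\bar U_1\ge(\frac12-o(1))p$ for SoPort as $p\to0$.

The perceptron can thus leave a type almost unserved for order $1/p^2$ rounds. By (8), SoPort reaches a constant fraction of that type's share after $O(\log(1/p)/p)$ rounds.

## 6 Conclusions

We gave an algorithm that learns from anonymous egoistic feedback with estimation error $O(\sqrt{\log(e/p)/(pT)})$ for every type of probability $p$, and proved that no dimension-free guarantee of this form is better by more than a constant. Its social regret bound does not depend on the rarest type and holds for every $\delta_i\ge0$. With a bounded number of clicks, it needs no approximation term.

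Two questions remain. For general non-uniform populations, our upper and lower bounds on the social regret differ by the square root of a logarithm. SoPort also costs considerably more per round than a perceptron, and we do not know whether one oracle call per round suffices for the same rate.

## References

1. Raman, K., Joachims, T.: Learning socially optimal information systems from egoistic users. In: ECML PKDD, Part II, LNAI 8189, pp. 128–144 (2013)
2. Shivaswamy, P., Joachims, T.: Coactive learning. JAIR 53, 1–40 (2015)
3. Raman, K., Shivaswamy, P., Joachims, T.: Online learning to diversify from implicit feedback. In: KDD, pp. 705–713 (2012)
4. Goetschalckx, R., Fern, A., Tadepalli, P.: Coactive learning for locally optimal problem solving. In: AAAI (2014)
5. Goetschalckx, R., Fern, A., Tadepalli, P.: Multitask coactive learning. In: IJCAI (2015)
6. Gollapudi, S., Guruganesh, G., Kollias, K., Manurangsi, P., Paes Leme, R., Schneider, J.: Contextual recommendations and low-regret cutting-plane algorithms. In: NeurIPS (2021)
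7. Sakaue, S.: Tight regret bound for online inverse linear optimization via multiscale matrix weights. arXiv:2609.26978 (2026)
8. Gupta, A., Guruganesh, G., Lin, H., Mirrokni, V., Paes Leme, R., Woodruff, D.P.: Optimal and efficient online inverse optimization. arXiv:2610.08735 (2026)
9. Sakaue, S.: Minimax-optimal small-loss regret in online convex optimization and applications to contextual search and online inverse optimization. arXiv:2611.27572 (2026)
10. Conitzer, V., Freeman, R., Shah, N.: Fair public decision making. In: EC (2017)
11. Lackner, M.: Perpetual voting: fairness in long-term decision making. In: AAAI (2020)
12. Chandak, N., Goel, S., Peters, D.: Proportional aggregation of preferences for sequential decision making. In: AAAI (2024)
13. Bell, R., Cover, T.M.: Game-theoretic optimal portfolios. Management Science 34(6), 724–733 (1988)
14. Fain, B., Goel, A., Munagala, K.: The core of the participatory budgeting problem. In: WINE (2016)
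15. Cesa-Bianchi, N., Mansour, Y., Stoltz, G.: Improved second-order bounds for prediction with expert advice. Machine Learning 66, 321–352 (2007)
16. Koolen, W.M., van Erven, T.: Second-order quantile methods for experts and combinatorial games. In: COLT (2015)
17. Duchi, J., Hazan, E., Singer, Y.: Adaptive subgradient methods for online learning and stochastic optimization. JMLR 12, 2121–2159 (2011)
18. Freund, Y., Schapire, R.E., Singer, Y., Warmuth, M.K.: Using and combining predictors that specialize. In: STOC (1997)
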